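# The Price of Implication Counterexamples: Approximate ICE Learning of Margin Classifiers, DNFs and Other Low-Degree Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning invariants requires classifiers that respect implications as well as positive and negative examples. We study what the implications cost. Say that a concept has *violation degree* $d$ if the pairs that violate it are recognized by the sign of a polynomial of degree $d$ in each argument. We show that such concepts over $n$ attributes can be learned improperly from implication examples, under every distribution and with error $\varepsilon$, in time $n^{O((d/\varepsilon)\log(1/\varepsilon))}$, up to a polynomial in the bit length. For fixed $\varepsilon$, this gives quasi-polynomial time for halfspaces with inverse-polynomial margin and time $2^{\tilde O(n^{1/3})}$ for polynomial-size DNF and CNF.

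For statistical query learners and large $n$, the general exponent is optimal up to a factor $O(\log^2(1/\varepsilon))$. Under the learning-with-errors assumption, even one halfspace with margin $\gamma$ cannot be learned in time polynomial in $n$, $1/\gamma$ and $1/\varepsilon$. The results concern samples and distributions, not convergence to an exact invariant.

**Keywords** Invariant synthesis, ICE learning, linear classifiers, semidefinite programming, statistical queries

## 1. Introduction

In black-box invariant synthesis, a learner proposes a set of program states and a verifier answers with a counterexample. When the proposal is not inductive, the verifier has a transition from $x$ to $y$ but cannot tell which endpoint is misclassified. The ICE model [12] therefore lets it return the *implication* $(x,y)$: a hypothesis that contains $x$ must contain $y$.

**Machine Learning with Implications:** Garg, Neider, Madhusudan and Roth [13] set out to bring standard machine learning into this model. Their decision tree learner is always consistent with its sample and chooses splits by statistical measures adapted to implications. They prove no bound on the size or the error of its trees. They also mention the perceptron, Winnow and support vector machines, none of which accepts implications.

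This leaves a basic question. If a concept is efficiently learnable from labels, is it efficiently learnable from implications? For a single halfspace, the obvious approach fails because the weight vectors consistent with an implication do not form a convex set.

We use the standard distribution-free model. Examples of all three kinds come from an unknown distribution, and the target satisfies all of them. The learner may return any efficiently computable classifier that violates at most an $\varepsilon$ fraction. Throughout, $\Lambda=\varepsilon^{-1}\log_2(1/\varepsilon)$.

Our first contribution is a generic learner (Section 3). Suppose the predicate $c(x)\wedge\neg c(y)$ is the sign of a polynomial of degree $d$ in each argument. Then $c$ is learnable with implications in time $n^{O(d\Lambda)}$. No independence or expansion is assumed of the examples. The learner uses a semidefinite program to fit a proof that no short chain of implications leads from a positive point to a negative one. It then extracts a classifier from that proof.

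Our second contribution applies this learner to margin classifiers, to decision trees whose tests are unknown linear inequalities with bounded coefficients, and to DNF and CNF (Section 4).

Our third contribution is a nearly matching lower bound (Section 5). For statistical query (SQ) learners, implications multiply the exponent by about $1/\varepsilon$. The factor is already necessary for a majority of a few attributes, which entropy-based tree induction learns easily from labels. No splitting measure computed from statistical queries can therefore restore that guarantee.

| Concept | Labels only | With implications | Lower bound with implications |
|---|---|---|---|
| Violation degree $d$ | $n^{O(d)}\,\mathrm{poly}(1/\varepsilon)$ | $n^{O(d\Lambda)}$ | $n^{\Omega(d/(\varepsilon\log(1/\varepsilon)))}$ (SQ, $\varepsilon\le 1/8$, large $n$) |
| Halfspace, margin $\gamma$ | $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$ | $\mathrm{poly}(n)\,2^{O(\Lambda\log\frac1\gamma\log\frac1{\gamma\varepsilon})}$ | superpolynomial (under LWE) |
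| Polynomial-size DNF or CNF | $2^{\tilde O(n^{1/3})}\mathrm{poly}(1/\varepsilon)$ [21] | $2^{\Lambda\cdot\tilde O(n^{1/3})}$ | |

Polynomial factors in the bit length of the attributes are omitted.

**Related Work** Houdini [11] learns conjunctions with implications by maintaining the least consistent concept, which requires closure under intersection. The learners of [8, 12, 13] handle richer classes and guarantee consistency or eventual convergence. Feldman et al. [10] prove exponential lower bounds on the number of queries needed to find an exact invariant. Their obstacle is lack of information. Ours is computational, since small samples suffice statistically for the halfspaces and decision lists in our lower bounds.

Co-training uses pairs promised to have equal labels. Its classical guarantees assume conditional independence [6], or expansion together with a learner from positive data [2]. Concepts with low-degree uniform polynomial approximations can be handled by regression, as in agnostic learning [17]. For margin $\gamma$, that approach takes time exponential in $1/\gamma$ even at constant error [30]. To our knowledge, no quasi-polynomial bound was known for margin classifiers with implications.

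We use rational approximation as developed by Newman [25] and by Beigel, Reingold and Spielman [3], and as applied to labeled learning in [20, 22]. Lemma 1(b) is a form of a theorem of Sherstov [32, Theorem 1.4]. Extracting sets of states from a proof of bounded safety is the idea behind interpolation-based model checking [24]. Interpolation for semidefinite proofs appears in [15], and combining examples with proof search appears in [16]. The new ingredients here are the convex program of Section 3, its rounding to a classifier on unseen points, and the reduction of Section 5.

## 2. Background: ICE Samples and Violation Degree

A *point* is a vector of $n\ge2$ integer attributes of at most $b$ bits each. A *concept* is a function $c:X\to\{0,1\}$ on a set $X$ of points, which the learner need not know. An *example* is a positive point, a negative point or an implication $(x,y)$. A classifier $H$ *violates* these if, respectively, it excludes the point, includes the point, or includes $x$ and excludes $y$.

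An *ICE sample* $S=(S^+,S^-,S^\Rightarrow)$ is a finite multiset of examples. A sample or distribution is *consistent* with $c$ if its points lie in $X$ and $c$ violates none of its examples. The *error* of $H$ under a distribution is the probability that $H$ violates a random example.

An *ICE learner* for a class must achieve error at most $\varepsilon\le1/2$, with probability at least $2/3$, under every distribution consistent with a concept of the class. Its time bound also bounds the time needed to evaluate its output.

An *SQ learner* [18] does not see examples. It submits functions from examples to $[-1,1]$ and receives their expectations up to an additive tolerance $\tau$. If it asks $Q$ queries, its *cost* is $Q/\tau^2$. The frequencies of positive points, negative points and cut implications at a tree node are statistics of this kind.

**Definition 1** (Violation degree)**.** *A concept $c$ has violation degree at most $d\ge1$ if some real polynomial $Z(x,y)$, of degree at most $d$ in each of $x$ and $y$, is positive on the pairs in $X^2$ with $c(x)=1$ and $c(y)=0$, and negative on all other pairs in $X^2$.*

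Fixing a negative point $y$ shows that a nonconstant such concept is the sign of a polynomial of degree $d$. It is thus learnable from labels by linear programming in $n^{O(d)}$ variables.

**Lemma 1.**

*(a) If $p,q$ have degree at most $d$, and $q>0$ and $|p/q-c|<1/4$ on $X$, then $c$ has violation degree at most $d$.*

*(b) If $c$ has violation degree at most $d$, there are polynomials $\alpha,\beta$ of degree at most $d$ such that*
$$3\alpha>4|\beta| \text{ on } c^{-1}(1),\qquad 3\beta>4|\alpha| \text{ on } c^{-1}(0).$$
*Their coefficients can be taken to be integers of $\mathrm{poly}(n^d,b)$ bits.*

*Proof of Lemma 1.* For (a), take $Z(x,y)=p(x)q(y)-q(x)p(y)-q(x)q(y)/2$.

For (b), put $\theta=3/4$. We need $\theta\alpha\mp\beta>0$ on $c^{-1}(1)$ and $\theta\beta\mp\alpha>0$ on $c^{-1}(0)$. Suppose this finite system has no solution. Gordan's theorem gives nonnegative measures $\mu_\pm$ on $c^{-1}(1)$ and $\nu_\pm$ on $c^{-1}(0)$, not all zero, such that
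$$\theta\mu\equiv\nu_+-\nu_-,\qquad \theta\nu\equiv\mu_+-\mu_- .$$
Here $\mu=\mu_++\mu_-$ and $\nu=\nu_++\nu_-$, and $\equiv$ means equal integrals on all polynomials of degree at most $d$. It follows that
$$\mu+\theta\nu\equiv2\mu_+,\qquad \nu+\theta\mu\equiv2\nu_+ .$$
Integrating the constant $1$ shows that $\mu_+$ and $\nu_+$ are both nonzero.

Extend $Z$ bilinearly to measures and let $z=Z(\mu,\nu)>0$. The signs of $Z$ give $Z(\nu,\mu)<0$ and
$$Z(\mu,\mu)+\theta z=2Z(\mu,\mu_+)<0,\qquad Z(\nu,\nu)+\theta z=2Z(\nu_+,\nu)<0 .$$
Therefore
$$0<4Z(\mu_+,\nu_+)=z+\theta Z(\mu,\mu)+\theta Z(\nu,\nu)+\theta^2Z(\nu,\mu)<(1-2\theta^2)z<0,$$
a contradiction.

After scaling, the system has a solution with slack $1$. A feasible linear system has a rational solution whose size is polynomial in the number of variables and the size of one row. Clearing denominators gives the coefficient bound. □

## 3. A Generic Learning Algorithm in the Presence of Implications

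The following example shows why we cannot simply ask a score to be nondecreasing along implications.

**Example 1.** *The loop `t := 0; while (t != u) t := t+1`, with $u\ge0$, has the invariant $u-t\ge0$. Every step preserves the invariant, yet every step decreases its score $u-t$.* ⌟

A rational function $r$ that closely approximates the concept does not have this defect: $r(y)\ge r(x)-\delta$ on every valid implication. This condition is not convex in the numerator and denominator of $r$. We make it linear by considering $L$ points at once, clearing all $L$ denominators, and treating the products of coefficients as new unknowns. A solution need no longer factor, so it need not assign a value to any single point. We will recover a classifier from it nonetheless.

**The Convex Program** Fix $L\ge2$ and put $\delta=1/(6L)$. Let $\ell=O(\log L)$ be the least integer with $(3/4)^{2\ell}\le\delta/2$. Let $\phi(x)\in\mathbb Z^N$ list all monomials of degree at most $\ell d$, including $1$. We work with symmetric matrices on $(\mathbb R^N)^{\otimes L}$, a space of dimension
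$$D=N^L=n^{O(dL\log L)}.$$
We call its $L$ tensor factors *slots*.

A *density* on a set $J$ of slots is a positive semidefinite matrix $\mu$ of trace $1$ on those slots. On the empty set of slots it is the scalar $1$. The *contraction* $G[\mu]$ is the matrix on the remaining slots defined by linearity from
$$(G'\otimes G'')[\mu]=\mathrm{tr}(G'\mu)\,G'',$$
where $G'$ acts on $J$. We use three standard facts:

- $G\succeq0$ implies $G[\mu]\succeq0$;
- $I[\mu]=I$;
- contractions on disjoint sets of slots commute, and together equal contraction with the tensor product.

We write $x@i$ for the density $\phi(x)\phi(x)^T/\|\phi(x)\|^2$ on slot $i$.

The unknowns are symmetric matrices $G_0,\dots,G_L$. The conditions are
$$
\begin{aligned}
G_0&\succeq I, &&&&(1)\\
(G_1-(1-2\delta)G_0)[x@1]&\succeq0 &&\text{for }x\in S^+, &&(2)\\
(2\delta G_0-G_i)[x@i]&\succeq0 &&\text{for }x\in S^-,\ 1\le i\le L, &&(3)\\
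(G_{i+1}-G_i+2\delta G_0)[x@i,\ y@(i+1)]&\succeq0 &&\text{for }(x,y)\in S^\Rightarrow,\ 1\le i<L. &&(4)
\end{aligned}
$$
All of them are linear matrix inequalities with rational coefficients.

**Lemma 2.** *Let $c$ have violation degree at most $d$. There is a ball of radius $1$ in the Frobenius norm, within distance $2^{\mathrm{poly}(D,b)}$ of the origin, whose points satisfy (1)–(4) for every sample consistent with $c$.*

*Proof of Lemma 2.* Take $\alpha,\beta$ from Lemma 1(b), and write $\alpha^\ell=\langle\mathbf a,\phi\rangle$ and $\beta^\ell=\langle\mathbf b,\phi\rangle$. With $M=\max_{x\in X}2\|\phi(x)\|^2/\delta$, define
$$A=M\mathbf a\mathbf a^T,\qquad B=A+M\mathbf b\mathbf b^T+I,\qquad r(x)=\frac{\phi(x)^TA\phi(x)}{\phi(x)^TB\phi(x)}\in[0,1].$$
If $c(x)=0$, then $r(x)\le(3/4)^{2\ell}\le\delta$. If $c(x)=1$, then $\alpha(x)$ is a positive integer, so
$$1-r(x)\le(3/4)^{2\ell}+\|\phi(x)\|^2/M\le\delta .$$
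In particular, $c(x)\le c(y)$ implies $r(y)\ge r(x)-\delta$.

The center of the ball is
$$G_0=\tfrac3\delta B^{\otimes L},\qquad G_i=\tfrac3\delta\,B^{\otimes(i-1)}\otimes A\otimes B^{\otimes(L-i)} .$$
Then $G_0\succeq(3/\delta)I$ and $G_i[x@i]=r(x)\,G_0[x@i]$. The left sides of (2), (3) and (4) are contractions of $G_0$ multiplied by, respectively,
$$r(x)-1+2\delta,\qquad 2\delta-r(x),\qquad r(y)-r(x)+2\delta .$$
Each factor is at least $\delta$, so each left side is at least $3I$.

Changing every $G_i$ by operator norm at most $1$ preserves (1). It changes each of the other left sides by operator norm at most $3$, so it preserves (2)–(4) too. The bound on the distance follows from the coefficient bound in Lemma 1(b). □

**Rounding** Fix any solution of (1). For $1\le i\le L$ and real $t$, define
$$C_i(t)=\{x:\ (G_i-tG_0)[\mu,\ x@i]\succeq0\text{ for some density }\mu\text{ on slots }1,\dots,i-1\}.$$
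These sets shrink as $t$ grows, and membership is defined for every point, whether or not it occurs in the sample. Informally, $\mu$ is a relaxed history leading to $x$, and the matrix inequality ranges over all relaxed futures.

**Lemma 3.**

*(a) If (2) holds for $x$, then $x\in C_1(1-2\delta)$.*

*(b) If (3) holds for $x$, then $x\notin C_i(t)$ for all $i$ and all $t>2\delta$.*

*(c) If (4) holds for $(x,y)$ and $x\in C_i(t)$ with $i<L$, then $y\in C_{i+1}(t-2\delta)$.*

*Proof of Lemma 3.* Part (a) restates (2).

For (b), suppose $\mu$ witnesses $x\in C_i(t)$. Contract (3) with $\mu$ and add the witnessing inequality. This gives $(2\delta-t)\,G_0[\mu,x@i]\succeq0$. Since $G_0[\mu,x@i]\succeq I$, we have $t\le2\delta$.

For (c), let $\mu$ witness $x\in C_i(t)$. Contract the witnessing inequality with $y@(i+1)$, contract (4) with $\mu$, and add. The terms in $G_i$ cancel, leaving
$$(G_{i+1}-(t-2\delta)G_0)[\mu,\ x@i,\ y@(i+1)]\succeq0 .$$
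So $\mu\otimes(x@i)$ is the required witness for $y$. □

To avoid exact semidefinite feasibility tests, put $t_i=1-3i\delta$ and
$$g_i(x)=\max_\mu\ \lambda_{\min}\big((G_i-t_iG_0)[\mu,x@i]\big).$$
This maximizes a concave function over the densities. Within their affine hull, the densities form a convex body with inner radius at least $1/D$ and outer radius at most $1$. A fixed deterministic algorithm therefore computes, in polynomial time, a value $\tilde g_i(x)$ within $\delta/2$ of $g_i(x)$ [14].

Define the *frame* $F_i=\{x:\tilde g_i(x)\ge-\delta/2\}$. Since $G_0[\mu,x@i]\succeq I$,
$$C_i(t_i)\subseteq F_i\subseteq C_i(t_i-\delta).$$
Let $\mathrm{level}(x)$ be the least $i$ with $x\in F_i$, or $\infty$ if there is none. For $1\le j<L$, let
$$H_j=\{x:\mathrm{level}(x)\le j\}.$$

**Corollary 1.** *Consider an example whose conditions in (2)–(4) hold. If it is a positive point, it has level $1$. If it is a negative point, it has level $\infty$. If it is an implication $(x,y)$ violated by $H_j$, then $\mathrm{level}(x)=j$ and $\mathrm{level}(y)=j+1$. In particular, at most one $H_j$ violates the example.*

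*Proof of Corollary 1.* The first two claims follow from Lemma 3, because $t_1\le1-2\delta$ and $t_L-\delta=1/2-\delta>2\delta$.

If $x\in F_i$ with $i<L$, Lemma 3(c) gives $y\in C_{i+1}(t_i-3\delta)\subseteq F_{i+1}$. A violation by $H_j$ therefore implies $\mathrm{level}(x)\le j<\mathrm{level}(y)\le\mathrm{level}(x)+1$. □

> **input:** an ICE sample $S$ and integers $d$, $L$
>
> 1. Find a solution $G_0,\dots,G_L$ of (1)–(4) by the ellipsoid method.
> 2. Compute the level of every sample point.
> 3. Choose $j<L$ such that $H_j$ violates the fewest examples.
> 4. Return $H_j$, represented by $(G_0,\dots,G_L,j)$.
>
> **Algorithm 1:** Learning from an ICE sample.

**Theorem 1.** *Let $S$ have $m$ examples and be consistent with a concept of violation degree at most $d$. Let $L\ge2$ and $D=n^{O(dL\log L)}$ be as above.*

*(a) Algorithm 1 runs in time $\mathrm{poly}(D,b,m)$. Its output has description length and evaluation time $\mathrm{poly}(D,b)$, independent of $m$. It violates no labeled example and at most $m/(L-1)$ implications.*

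*(b) Within the same time bound, one can find such a classifier together with at most $2m/(L-1)$ points whose addition makes it consistent with all of $S$.*

*Proof of Theorem 1.* Symmetric Gaussian elimination tests each matrix inequality exactly and supplies a separating hyperplane when it fails. By Lemma 2, the ellipsoid method reaches a feasible center in polynomial time. Its centers have a bit length that depends only on the dimension and the two radii [14, Section 3.2], and hence not on $m$. Corollary 1 and averaging over $j$ prove (a).

For (b), first close the implications transitively. This preserves consistency with the concept and leaves at most $4m^2$ implications. Solve (1)–(4) for the enlarged sample.

Let $Y_j$ be the set of sample points outside $H_j$ that are implied by a sample point in $H_j$. By Corollary 1, all points of $Y_j$ have level $j+1$. Thus the sets $Y_j$ are disjoint and contain no negative point. By transitivity, $H_j\cup Y_j$ satisfies every implication. There are at most $2m$ sample points, so some $Y_j$ has the stated size. □

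The following is our main result.

**Theorem 2.** *Concepts of violation degree at most $d$ can be learned from ICE examples under every consistent distribution, with error $\varepsilon$ and confidence $1-\eta$, in time*
$$n^{O(d\Lambda)}\cdot\mathrm{poly}(b,\log(1/\eta)).$$
*They also have an SQ learner of cost $n^{O(d\Lambda)}\,\mathrm{poly}(b)$.*

*Proof of Theorem 2.* Run Algorithm 1 with $L=\lceil2/\varepsilon\rceil+1$ on $m$ random examples. Its output has empirical error at most $\varepsilon/2$ and belongs to a fixed family of $2^s$ classifiers, where $s=\mathrm{poly}(D,b)$. By the Chernoff bound, a classifier of error above $\varepsilon$ has empirical error at most $\varepsilon/2$ with probability at most $e^{-\varepsilon m/8}$. So $m=\lceil8(s+\ln(1/\eta))/\varepsilon\rceil$ suffices.

For the SQ learner, take $L=\lceil4/\varepsilon\rceil+1$. It is enough to find matrices that satisfy (1), and that satisfy the conditions of a random example with probability at least $1-\varepsilon/2$. By Corollary 1, some $H_j$ then has error at most $3\varepsilon/4$. Queries of tolerance $\varepsilon/8$ select one with error at most $\varepsilon$.

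We use cutting planes obtained by averaging, in the spirit of [9]. Let $K=\mathrm{poly}(D)$ be the number of real unknowns. Maintain an ellipsoid containing the ball $\mathcal B$ of Lemma 2, and use coordinates in which this ellipsoid is the unit ball. If its center fails (1), make an ordinary cut. Otherwise estimate, within $\varepsilon/8$, the probability $p$ that the center fails the conditions of a random example. Stop if the estimate is at most $3\varepsilon/8$.

If we do not stop, then $p\ge\varepsilon/4$. For each failed example $e$, choose a unit vector $u(e)$ with $\langle u(e),w\rangle\ge0$ for all $w$ that satisfy the conditions of $e$. Put $u(e)=0$ for the other examples. Each of the $2K$ vectors
$$v_{j,\sigma}=\mathbb E\big[u(e)\,\mathbf 1\{\sigma u_j(e)>0\}\big],\qquad 1\le j\le K,\quad\sigma=\pm1,$$
has nonnegative inner product with all of $\mathcal B$. Since $\sum_j\mathbb E|u_j(e)|\ge p$, one of them has norm at least $\varepsilon/(8K)$.

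Estimate all these vectors within Euclidean distance $\varepsilon/(40K^2)$, and let $\tilde v$ be the longest estimate. Then $\|\tilde v\|\ge\varepsilon/(10K)$, so
$$\langle\tilde v/\|\tilde v\|,\,w\rangle\ge-1/(4K)\qquad\text{for all }w\in\mathcal B .$$
This shallow cut reduces the volume by a factor $e^{-\Omega(1/K)}$ [14, Section 3.3]. As $\mathcal B$ is never cut away, the process stops after $\mathrm{poly}(D,b)$ rounds. All tolerances are $1/\mathrm{poly}(D)$, because $1/\varepsilon\le D$. □

**Horn Examples** Procedure calls give rise to Horn examples $x\wedge x'\Rightarrow y$ [8]. The same construction handles them when the chain of slots is replaced by a tree.

**Theorem 3.** *If Horn examples with two premises are also allowed, concepts of violation degree at most $d$ are learnable with error $\varepsilon$ in time $n^{d\,2^{O(1/\varepsilon)}}\mathrm{poly}(b)$.*

*Proof of Theorem 3.* Treat an implication as a Horn example with equal premises. Add $x\wedge x\Rightarrow x$ for every sample point. Index the slots and matrices $G_v$ by the nodes of a complete binary tree with $L$ levels, the leaves having level $1$, and keep $G_0$. Take $\delta=2^{-L-3}$, so that $D=n^{O(dL2^L)}$.

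Impose (1), impose (2) at every leaf, and impose (3) at every node. At a node $v$ with children $w,w'$, replace (4) by
$$(G_v-G_w-G_{w'}+(1+2\delta)G_0)[x@w,\ x'@w',\ y@v]\succeq0 .$$
A valid Horn example has $r(y)-r(x)-r(x')+1\ge-\delta$. So Lemma 2 holds with $5/\delta$ in place of $3/\delta$.

Define $C_v(t)$ using densities on the proper descendants of $v$. Suppose $x\in C_w(t)$ and $x'\in C_{w'}(t)$. Their witnesses occupy disjoint slots. Contracting and adding the three inequalities gives $y\in C_v(2t-1-2\delta)$.

Put $t_i=1-4(2^i-1)\delta$. For each node $v$ of level $i$, compute a set between $C_v(t_i)$ and $C_v(t_i-\delta)$ as before, and let $F_i$ be the intersection of these sets. We have
$$t_1\le1-2\delta,\qquad 2(t_i-\delta)-1-2\delta=t_{i+1},\qquad t_L-\delta>2\delta .$$
Hence positive points lie in $F_1$, negative points lie in no frame, and premises in $F_i$ put the conclusion in $F_{i+1}$.

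The added examples make the frames increasing on the sample points. Each Horn example is therefore violated by at most one $H_j$. The proofs of Theorem 1(a) and of the first part of Theorem 2 now apply. □

## 4. Linear Classifiers and DNFs in the Presence of Implications

To apply Theorem 2, we bound the violation degree. The constructions in this section adapt those of [3, 21, 25].

**Lemma 4.** *Let $c$ be a Boolean function of $s$ tests $p_j(x)>0$. Suppose each $p_j$ has degree at most $h$ and satisfies $\gamma\le|p_j|\le1$ on $X$, where $\gamma\le1/2$. Then $c$ has violation degree $O(hs\log(2s)\log(1/\gamma))$.*

*Proof of Lemma 4.* Let $a$ be the least integer with $9^{-a}\le1/(5s)$, and put
$$R(z)=\prod_{i=0}^{\lceil\log_2(1/\gamma)\rceil}(z+2^{-i})^{2a}.$$
For $z\in[\gamma,1]$, every ratio $|z-2^{-i}|/(z+2^{-i})$ is at most $1$, and one is at most $1/3$. Hence $0\le R(-z)\le9^{-a}R(z)$.

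The function $R(p_j)/(R(p_j)+R(-p_j))$ thus lies in $[0,1]$ and is within $1/(5s)$ of the $j$th test. Substitute these functions into the multilinear extension of the Boolean function, which is $1$-Lipschitz in each coordinate on $[0,1]^s$. The total error is at most $1/5$, and Lemma 1(a) applies. □

**Lemma 5.** *A DNF with $s$ terms, or a CNF with $s$ clauses, over $n$ Boolean attributes has violation degree $O(n^{1/3}\log(2s))$.*

*Proof of Lemma 5.* Negating a concept only exchanges the arguments of $Z$, so consider a DNF. Let $t=\lceil n^{2/3}\rceil$.

Klivans and Servedio [21] show that the DNF equals a decision tree of rank $\rho\le(2n/t)\ln s+1$ whose leaves are DNFs with at most $s$ terms of width at most $t$. By Blum [4], there is then a list $T_1,\dots,T_a$ of conjunctions of width at most $\rho$ such that the first satisfied $T_i$ determines the leaf DNF $f_i$.

A conjunction of width $t$ has a polynomial approximation with error $1/(16s^2)$ and degree $O(\sqrt t\log(2s))$ [26]. Let $p_i$ be the sum of these approximations over the terms of $f_i$. Then $|p_i|\le1/(16s)$ where $f_i=0$, and $15/16\le p_i\le s+1/16$ where $f_i=1$. Consequently
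$$Z_{ij}(x,y)=p_i(x)-\tfrac12-2s\,p_j(y)$$
is positive if $f_i(x)=1$ and $f_j(y)=0$, and negative otherwise.

For sufficiently large $M$, the sign of
$$Z(x,y)=\sum_{i,j}M^{-(ai+j)}\,T_i(x)\,T_j(y)\,Z_{ij}(x,y)$$
is the sign of its lexicographically first nonzero term. That term belongs to the leaves reached by $x$ and $y$. The degree in each argument is $\rho+O(\sqrt t\log(2s))$. □

**Theorem 4.** *The following classes have ICE learners with error $\varepsilon$ and the stated running times.*

*(a) Boolean combinations, such as decision trees, of $s$ linear inequalities whose integer coefficients and attributes have absolute value at most $W$: time $n^{O(\Lambda s\log(2s)\log(nW))}$.*

*(b) Halfspaces $\langle w,x\rangle>0$ with $|\langle w,x\rangle|\ge\gamma\|w\|\|x\|>0$ on $X$, where $\gamma\le1/2$: time $\mathrm{poly}(n,b)\,2^{O(\Lambda\log(1/\gamma)\log(1/(\gamma\varepsilon)))}$.*

*(c) DNFs with $s$ terms and CNFs with $s$ clauses: time $n^{O(\Lambda n^{1/3}\log(2s))}$.*

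*Proof of Theorem 4.* For (a), shift each threshold by $1/2$ and rescale. Lemma 4 then applies with $\gamma=\Omega(1/(nW^2))$. Part (c) follows from Lemma 5.

For (b), we use random projection as in [1, 22]. Normalize $w$ and the points, and apply a random matrix $\Pi$ with $n'$ rows and entries $\pm1/\sqrt{n'}$. For a fixed point $x$, except with probability $O(e^{-\Omega(\gamma^2n')})$,
$$\|\Pi w\|\le2,\qquad\|\Pi x\|\le2,\qquad|\langle\Pi w,\Pi x\rangle-\langle w,x\rangle|\le\gamma/4 .$$
Round the projected points to a grid, moving each by at most $\gamma/8$.

Suppose $n'\ge C\gamma^{-2}\log m$ for a large constant $C$. With probability at least $9/10$, the form $\langle\Pi w,\cdot\rangle$ then has the correct sign on all rounded sample points, and its absolute value there lies in $[\gamma/2,5]$. By Lemma 4, Theorem 1 applies to the projected sample with $d=O(\log(1/\gamma))$.

For each fixed $\Pi$, the union bound in Theorem 2 requires $m=(n')^{O(d\Lambda)}$ examples. Both requirements hold for a suitable $n'=\mathrm{poly}(1/(\gamma\varepsilon))$, which gives the stated time. □

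## 5. Lower Bounds

Our lower bounds rest on one observation. Every classifier violates some example on a path from a positive point to a negative point. We arrange that the position of the violation reveals a hidden label.

Let $f$ be a Boolean function of an input $z$, and let $P_0,P_1$ be distributions on $f^{-1}(0)$ and $f^{-1}(1)$. Assign to each $z$ a path of points $x_1(z),\dots,x_l(z)$. The path defines $l+1$ examples:

- $e_0(z)$ declares $x_1(z)$ positive;
- $e_i(z)$ is the implication $(x_i(z),x_{i+1}(z))$, for $0<i<l$;
- $e_l(z)$ declares $x_l(z)$ negative.

Suppose there are bits $a_0,\dots,a_l$ such that $c$ satisfies $e_i(z)$ whenever $f(z)=a_i$. The *path distribution* picks $i$ uniformly, draws $z$ from $P_{a_i}$, and returns $e_i(z)$. It is consistent with $c$.

**Lemma 6.** *Given a classifier $H$, let $h(z)=1-a_i$, where $i$ is the first index such that $H$ violates $e_i(z)$. If $H$ has error at most $\varepsilon$ under the path distribution, then*
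$$P_0(h=1)+P_1(h=0)\le(l+1)\varepsilon .$$

*Proof of Lemma 6.* If $h(z)\ne a$, then $H$ violates some $e_i(z)$ with $a_i=a$. The left side is therefore at most $\sum_iP_{a_i}(H\text{ violates }e_i(z))$, which is $l+1$ times the error of $H$. □

**Counter Loops** Let $f(z)=g(u(z))$, where $u$ takes values in $\{0,\dots,k\}$ and $g$ is a known Boolean function. Consider the program

```
t := 0;
while (g(t) != g(u(z))) t := t + 1;
```

with safety property $t\le k$. It has the inductive invariant $c(z,t)=[\,t\le u(z)\,]$.

Use the path $(z,0),\dots,(z,k+1)$, which defines $k+3$ examples. Give the two labeled examples the bit $0$, and give the step from $t$ to $t+1$ the bit $1-g(t)$. If $f(z)=1-g(t)$, then $u(z)\ne t$. The step is then a transition of the loop, and its endpoints have the same label. Lemma 6 shows that
$$\varepsilon\le\frac1{2k+6}\quad\Longrightarrow\quad h\text{ predicts }f\text{ with error at most }\tfrac14\text{ under }\tfrac12(P_0+P_1).\tag{5}$$
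Since the endpoints always agree, Theorems 5 and 6 below hold even when every implication is promised to be an equivalence.

**Lemma 7.** *Consider $M$ counter loops on inputs $z\in\{0,1\}^r$ that share $k$, $g$ and the encoding of $(z,t)$ by attributes. Suppose their functions $f$ are $M$ distinct nonconstant parities. Any SQ learner for their invariants with error at most $1/(2k+6)$ has cost at least $2M/3-4$.*

*Proof of Lemma 7.* We use the orthogonality argument of [5, 18]. For the parity on a set $J$, let $\chi_J=(-1)^f$ and let $P_a$ be uniform on $f^{-1}(a)$. Its density relative to the uniform distribution is $1+(-1)^a\chi_J$.

Under the path distribution, the expectation of a query $q$ is
$$\mathbb E_{i,z}[q(e_i(z))]+\mathbb E_z[\psi(z)\chi_J(z)],\qquad\psi(z)=\mathbb E_i[(-1)^{a_i}q(e_i(z))],$$
where $i$ and $z$ are uniform. Neither the first term nor $\psi$ depends on $J$, and $|\psi|\le1$.

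Let the oracle return the first term whenever this is a legal answer. By Parseval's identity, it is illegal for at most $1/\tau^2$ sets $J$ per query. For fixed random bits, the learner therefore outputs the same $H$ for all but $Q/\tau^2$ of the sets.

By (5), success on $J$ requires $\mathbb E[(-1)^h\chi_J]\ge1/2$. For one $H$, this holds for at most four sets, again by Parseval. Averaging over the random bits gives $2M/3\le Q/\tau^2+4$. □

**Theorem 5.** *SQ learning from ICE examples has the following costs.*

*(a) For a majority of $2k+1$ out of $n$ Boolean attributes and error $1/(2k+6)$, the cost is at least $\frac23\binom{n-k-1}{k}-4$.*

*(b) For concepts of violation degree at most $d$ and error $\varepsilon\le1/8$, the cost is $n^{\Omega(d/(\varepsilon\log(1/\varepsilon)))}$ once $n$ is large enough in terms of $d$ and $\varepsilon$. This holds for every $d\ge1$, with Boolean attributes.*

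*(c) For decision lists with $2s+1$ octagonal tests over $n$ Boolean variables and error $2^{-s-2}$, the cost is at least $\frac23\binom{n-s-1}{s}-4$.*

*Proof of Theorem 5.* In each case we apply Lemma 7.

(a) For $|J|=k$, take $u(z)=\sum_{j\in J}z_j$ and $g(t)=t\bmod2$. The attributes are the bits of $z$ and the $k+1$ bits $[t\le i]$ for $0\le i\le k$. The latter sum to $k+1-t$. So $t\le u(z)$ is the majority of these bits and the $k$ bits in $J$.

(b) Let $k=\lfloor1/(2\varepsilon)\rfloor-3$ and $g(t)=t\bmod2$. For each $J$ of size $kd$, fix a partition into $k$ blocks of size $d$. Let $u(z)$ count the blocks of odd parity. Then $g(u(z))$ is the parity on $J$.

In the $r+k+1$ bits used in (a), the polynomial $(u-t+1/2)/(k+1)$ has degree at most $d$. Its absolute value lies in $[1/(2k+2),1]$. By Lemma 4, the invariant has violation degree at most $dh$ for some $h=O(\log(2k))$.

Now take as attributes all monomials of degree at most $h$ in these bits. There are at most $(r+k+2)^h$ of them, and over these attributes the violation degree is at most $d$. Choose $r=\lfloor n^{1/h}\rfloor-k-2$ and pad with zeros to $n$ attributes. For large $n$, we obtain $M=\binom r{kd}=n^{\Omega(kd/h)}$.

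(c) For $J=\{j_1<\dots<j_s\}$, let $u(z)$ be the binary number $z_{j_1}\cdots z_{j_s}$, so that $k=2^s-1$. Let $g(t)$ be the parity of the binary digits of $t$. Encode $t$ by its bits $t_0t_1\cdots t_s$, most significant first.

The list rejects if $t_0=1$. Then, for $i=1,\dots,s$, it accepts if $z_{j_i}-t_i\ge1$ and rejects if $z_{j_i}-t_i\le-1$. Otherwise it accepts. This computes $t\le u(z)$, and $2^{-s-2}\le1/(2k+6)$. □

Part (b) matches Theorem 2 up to a factor $O(\log^2(1/\varepsilon))$ in the exponent.

For the concepts in part (a), under every distribution some attribute agrees with the target with probability at least $(k+1)/(2k+1)$. By Kearns and Mansour [19], entropy-based tree induction learns them from labels with a number of splits that depends only on $k$ and the error. With implications, every SQ learner needs an exponent of $n$ that grows linearly in $k$.

Part (c) gives cost $n^{\Omega(\log n)}$ at error $1/n$ for the simplest trees over the default attributes of [13]. From labels, decision lists are learnable in polynomial time [28].

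**Arbitrary Learners** We use the following learning-with-errors (LWE) assumption [27]. There are a polynomially bounded modulus $q\ge4$ and a noise distribution, with $|e|<q/8$ except with negligible probability, for which the following holds. For a uniform secret $s\in\mathbb Z_q^r$, polynomially many samples $(a,\langle a,s\rangle+e\bmod q)$ with uniform $a$ are computationally indistinguishable from uniform samples. Deriving hardness of learning from the associated decryption function goes back to Klivans and Sherstov [23].

**Theorem 6.** *Under this LWE assumption, halfspaces with margin $\gamma$ have no ICE learner running in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$, whatever hypotheses it uses. This holds even for polynomially bounded integer attributes and coefficients.*

*Proof of Theorem 6.* Represent residues by $0,\dots,q-1$. Let $P_y$ be the distribution of $z=(a,v)$ obtained by adding $y\lfloor q/2\rfloor$, modulo $q$, to the last coordinate of an LWE sample. Put
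$$u(z)=v-\langle a,s\rangle+rq^2,\qquad k=rq^2+q,\qquad g(t)=[\,q/4<t\bmod q<3q/4\,].$$
Then $0\le u\le k$, and $g(u(z))=y$ under $P_y$ except with negligible probability.

The invariant of this counter loop is $2(u(z)-t)+1>0$. This is a halfspace in the attributes $(a,v,t,1)$. Its coefficients and attributes are polynomially bounded, and its linear form never vanishes. Its margin is therefore $1/\mathrm{poly}(r)$.

The path distribution can be sampled from LWE samples without knowing $s$. Run the supposed learner with $\varepsilon=1/(2k+6)$, enforcing its time bound, and estimate the error of $h$ on fresh samples. On LWE samples, (5) gives error at most $1/4+o(1)$ with probability at least $2/3-o(1)$. On uniform samples, $P_0=P_1$ and the error is exactly $1/2$. This distinguishes the two cases. □

**The Role of the Violation Predicate** Theorem 2 assumes that the predicate $c(x)\wedge\neg c(y)$ is learnable in a particular way, as the sign of a polynomial. It must be learnable in some way.

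**Theorem 7.** *Fix $\varepsilon<1/3$. If a class $\mathcal C$ has an ICE learner with error $\varepsilon$ and time $T$, then the class of predicates $c(x)\wedge\neg c(y)$, for $c\in\mathcal C$, is PAC learnable from labels to any error $\varepsilon'$ in time $\mathrm{poly}(T,n,b,1/\varepsilon')$.*

*Proof of Theorem 7.* For $z=(x,y)$, let $f(z)=c(x)\wedge\neg c(y)$. Use the path $x,y$ with bits $(1,0,1)$. Choose a constant $\kappa>0$ with $3\varepsilon(1/2+\kappa)\le1/2-\kappa$ and $\kappa\le1/4$.

Consider any distribution of $z$. If $\Pr[f=1]$ differs from $1/2$ by more than $\kappa$, a constant hypothesis has advantage $\kappa$. Otherwise we sample $P_0$ and $P_1$ by rejection, and Lemma 6 gives a hypothesis with error at most $3\varepsilon(1/2+\kappa)$. Testing these candidates on fresh data gives a weak learner. Boosting [29] completes the proof. □

The constant $1/3$ is a natural boundary. The errors of *true*, *false* and an accurate classifier trained only on the labeled examples sum to barely more than $1$. An ordinary learner therefore achieves any ICE error above $1/3$.

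The intersection $\langle w,z\rangle>0\wedge\langle w',z\rangle>0$ of two margin halfspaces is the violation predicate of the halfspace with weights $(w,-w')$ on the pair $((z,0),(0,z))$. Improving Theorem 4(b) to polynomial time at error $1/4$ would thus give a polynomial-time learner for intersections of two margin halfspaces, a long-standing open problem [7, 22].

## 6. Conclusions

Concepts of violation degree $d$ are learnable from labels with exponent $O(d)$. With implications and error $\varepsilon$, the optimal SQ exponent is $d/\varepsilon$ up to factors logarithmic in $1/\varepsilon$, and a semidefinite program attains the same bound in running time. Margin classifiers and DNFs can therefore be learned with implications under arbitrary distributions. Under LWE, the fully polynomial guarantees of the perceptron and of support vector machines cannot be retained.

Our algorithm is a complexity result, and we make no claim about its practical speed. Its output is approximately inductive with respect to the example distribution and is not by itself a safety proof. It also says little about halfspaces with exponentially small margin, whose rational degree can be large [32]. Two questions remain open: whether the logarithmic gap in the exponent can be closed, and whether Horn examples require the larger exponent of Theorem 3.
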